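# A short proof of the information routing formulas for weakly noisy phase-locked networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluctuations of a phase-locked oscillator network carry information between its units. Kirst, Timme and Battaglia expressed the delayed mutual information between two units through Bessel functions, using a first-order small noise expansion and a von Mises ansatz. Here we obtain their formula from the variance of one Wiener integral. The proof covers every linearly stable locked state and allows correlated or degenerate inputs, provided the collective phase either diffuses or is initially uniform. It also yields the small noise transfer entropy and the error made by the ansatz. For twice continuously differentiable couplings and an invertible noise matrix, we further show that both formulas are asymptotically exact for the nonlinear network. In this last result the network starts in the locked state with a uniform common phase, and the noise tends to zero before time tends to infinity.

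---

Which units of a network share information, and in which direction, depends on its dynamical state as well as on its wiring. Kirst, Timme and Battaglia [1] made this dependence explicit for phase-locked oscillators. Their central result, Eq. (4) and Supplementary Theorem 1 of [1], is a closed expression for the delayed mutual information. A companion result treats the transfer entropy [2]. Their derivation linearizes the dynamics, solves the resulting Ornstein–Uhlenbeck equations, extracts the joint distributions of the observed phases, and evaluates the information integrals.

Parts of this calculation have counterparts elsewhere. The Bessel expression is the mutual information of a pair of angles with a von Mises distributed difference [3]. Rotational symmetry has been used to reduce the mutual information of two discrete-phase oscillators to a question about their phase difference [4]. Transfer entropy between Gaussian variables is determined by covariances [5]. For a general network, the remaining task is to find the law of two or three observed phases. The collective phase diffuses freely, so the linearized system generally has no stationary Gaussian law to start from.

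Here we bypass the distribution of the whole network and compute the Fourier coefficients of the observed phases directly. Each coefficient involves a single scalar Wiener integral. If the integer weights sum to zero, the collective phase cancels and the variance converges. Otherwise the coefficient tends to zero. This dichotomy proves the formula of [1], and the first two parts of the Methods contain the entire argument. The later parts treat the transfer entropy and add error estimates.

## I. Phase Signals near a Locked State

We consider the network

$$
d\phi=f(\phi)\,dt+\varsigma\,dW,\qquad f_i(\phi)=\omega_i+\sum_{j=1}^N\gamma_{ij}(\phi_i-\phi_j). \tag{1}
$$

The couplings $\gamma_{ij}$ are $2\pi$-periodic and $C^1$, the noise matrix $\varsigma$ is any real $N\times N$ matrix, and $W$ is a standard Brownian motion in $\mathbb R^N$. With phases read modulo $2\pi$ and natural logarithms, the two routing measures are

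$$
\mathrm{dMI}_{ij}(d)=I\big(\phi_i(t);\phi_j(t+d)\big),\qquad
\mathrm{dTE}_{i\to j}(d)=I\big(\phi_j(t+d);\phi_i(t)\,\big|\,\phi_j(t)\big).
$$

Write $\mathbf 1=(1,\dots,1)^{\mathsf T}$. Let $\theta+\Omega t\mathbf 1$ be a phase-locked solution of the noiseless system, so that $f(\theta)=\Omega\mathbf 1$. The Jacobian $G=Df(\theta)$ satisfies $G\mathbf 1=0$, because $f$ depends only on differences. The *first-order approximation* of [1] is

$$
\phi(t)=\theta+\Omega t\mathbf 1+x(t),\qquad dx=Gx\,dt+\varsigma\,dW, \tag{2}
$$

with $x(0)$ independent of $W$. Deterministic shifts do not change information, so we work with $x$ modulo $2\pi$. We make two assumptions.

**(A1) Linear stability.** Zero is an algebraically simple eigenvalue of $G$, and all other eigenvalues have negative real part. Hence $e^{Gs}\to\mathbf 1z^{\mathsf T}$ exponentially fast, where $z^{\mathsf T}G=0$ and $z^{\mathsf T}\mathbf 1=1$.

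**(A2) No preferred collective phase.** Either $z^{\mathsf T}\varsigma\neq0$, or $x(0)=x_0+U\mathbf 1$ with $U$ uniform on $[0,2\pi)$ and independent of $x_0$.

The first alternative in (A2) holds for every invertible $\varsigma$ and leaves the initial condition free. When it fails, $z^{\mathsf T}x$ is conserved, so its distribution has to be prescribed.

We show below that the joint laws of the phases converge as $t\to\infty$. *Stationary* quantities are those of the limit law. For phases that are already stationary, this is their law at every time.

## II. Theory of Shared and Transferred Information

Let $a_i(s)$ be the $i$th row of $e^{Gs}\varsigma$ for $s\ge0$, and set $a_i(s)=0$ for $s<0$. This is the response of unit $i$ to inputs received a time $s$ earlier. The network enters our results only through the distance between shifted responses,

$$
\sigma_{ij}^2(d)=\int_{-\infty}^{\infty}\big|a_j(s+d)-a_i(s)\big|^2\,ds,\qquad d\in\mathbb R. \tag{3}
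$$

By (A1), all the $a_i$ converge exponentially to the same row $z^{\mathsf T}\varsigma$, so the integral is finite.

Let $w_\sigma$ be the density of a centered normal variable of variance $\sigma^2$, taken modulo $2\pi$. Let $\nu_k(u)=e^{k\cos u}/(2\pi I_0(k))$ be the von Mises density, where $I_n$ denotes the modified Bessel function.

**Theorem 1 (delayed mutual information).** *Assume (A1) and (A2). Fix $i,j$ and $d\in\mathbb R$ with $\sigma=\sigma_{ij}(d)>0$. In the first-order approximation (2), the following hold.*

*(a) The stationary joint density of $x_i(t)$ and $x_j(t+d)$ on the torus is $p(u,v)=w_\sigma(v-u)/2\pi$.*

*(b) Under the von Mises ansatz, which replaces $w_\sigma$ by $\nu_k$ with $k=\sigma^{-2}$,*

$$
\mathrm{dMI}_{ij}(d)=F(k):=\frac{k\,I_1(k)}{I_0(k)}-\log I_0(k). \tag{4}
$$

*(c) Without the ansatz, $\mathrm{dMI}_{ij}(d)=F(\sigma^{-2})+\sigma^2/4+O(\sigma^4)$ as $\sigma\to0$, with an absolute implied constant.*

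Parts (a) and (b) are the result of [1], and part (c) measures the cost of the ansatz. If $\sigma=0$, each of the two phases determines the other, and the mutual information is $\infty=\lim_{k\to\infty}F(k)$.

The transfer entropy needs no further network calculation.

**Theorem 2 (delayed transfer entropy).** *Assume (A1) and (A2). Let $d>0$, suppose that $\sigma_{jj}(d)$ and $\sigma_{ij}(0)$ are positive, and put*

$$
\rho=\frac{\sigma_{jj}^2(d)+\sigma_{ij}^2(0)-\sigma_{ij}^2(d)}{2\,\sigma_{jj}(d)\,\sigma_{ij}(0)}. \tag{5}
$$

*In the approximation (2) with noise matrix $\varepsilon\varsigma$, the stationary transfer entropy satisfies*

$$
\mathrm{dTE}_{i\to j}(d)=-\tfrac12\log(1-\rho^2)+O(\varepsilon^r)\qquad(\varepsilon\to0) \tag{6}
$$

*for every $r>0$. Both sides are infinite if $\rho^2=1$. If instead $\sigma_{jj}(d)$ or $\sigma_{ij}(0)$ vanishes, the transfer entropy is zero.*

## III. Direction of Routing between Two Oscillators

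As a check against [1], take two units with independent inputs of equal strength $\varsigma_0>0$ and linearized drifts $g_1(x_1-x_2)$ and $g_2(x_2-x_1)$. Suppose that $g_1<g_2$ and $\lambda=-(g_1+g_2)>0$. Then $z^{\mathsf T}=-(g_2,g_1)/\lambda$, and for $s\ge0$,

$$
a_1(s)=\varsigma_0\Big[z^{\mathsf T}-\frac{g_1}{\lambda}e^{-\lambda s}(1,-1)\Big],\qquad
a_2(s)=\varsigma_0\Big[z^{\mathsf T}+\frac{g_2}{\lambda}e^{-\lambda s}(1,-1)\Big].
$$

For $d\ge0$, Eq. (3) gives

$$
\sigma_{21}^2(d)=\varsigma_0^2\Big[\frac1\lambda+\frac{g_1^2+g_2^2}{\lambda^2}\,d-\frac{2g_1^2}{\lambda^3}\big(1-e^{-\lambda d}\big)\Big].
$$

The function $F$ is increasing, since $F'(k)$ is $k$ times the variance of $\cos u$ under $\nu_k$. The curve (4) therefore peaks where $\sigma_{21}$ is smallest, at

$$
d^*=\frac{1}{g_1+g_2}\log\frac{1+(g_2/g_1)^2}{2}>0.
$$

Thus unit 1 follows unit 2, with the time scale found in Eq. (10) of [1].

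## IV. Information Routing beyond the Linear Approximation

Theorems 1 and 2 concern the approximation (2), as does the theory of [1]. The next result, which is not needed for their proofs, justifies that approximation.

**Theorem 3 (nonlinear network).** *Assume (A1), $\gamma_{ij}\in C^2$ and $\varsigma$ invertible. Let $\phi$ solve (1) with noise matrix $\varepsilon\varsigma$ and $\phi(0)=\theta+U\mathbf 1$, where $U$ is uniform and independent of $W$. Write $\mathrm{dMI}^{\varepsilon,t}$ and $\mathrm{dTE}^{\varepsilon,t}$ for its exact routing measures at time $t$, and compute (3) and (5) from $\varsigma$. For $i\ne j$,*

$$
\lim_{t\to\infty}\lim_{\varepsilon\to0}\Big[\mathrm{dMI}^{\varepsilon,t}_{ij}(d)-F\big(\varepsilon^{-2}\sigma_{ij}^{-2}(d)\big)\Big]=0\qquad(d\ge0),
$$

$$
\lim_{t\to\infty}\lim_{\varepsilon\to0}\mathrm{dTE}^{\varepsilon,t}_{i\to j}(d)=-\tfrac12\log(1-\rho^2)\qquad(d>0).
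$$

This order of limits ties the measures to the chosen locked state. We make no claim about the opposite order, in which a multistable network has time to leave that state.

## V. Discussion

The model, the linearization, the ansatz and the routing formulas are due to [1]. The simplification lies in how the joint law is found. The proof of Theorem 1(a,b) uses no transition density, no stationary density of the full network, no change of coordinates and no integration over unobserved units. It inverts no matrix, so degenerate inputs need no separate treatment. When the collective phase diffuses, the uniformity of the phases comes out of the same calculation.

The Supplementary Information of [1] was not available to us, and we have taken the statements from the main text and Methods. As we recall it, the supplementary proof also uses rotational symmetry. It splits off the mean phase by an orthogonal transformation and integrates multivariate Gaussians over the remaining phases, arriving at expressions of the type (3) and (6). We claim no priority for those expressions.

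The theorems apply to any system of the form (1) that meets their hypotheses, including the reduced equations for modules in [1]. We do not rederive the phase reductions that lead to such equations.

## Methods

*Joint law of the phases.* Fix units $i_1,\dots,i_n$ and lags $d_1,\dots,d_n$, and put $b_l(s)=a_{i_l}(s+d_l)$.

**Lemma.** *Under (A1) and (A2), the vector $\big(x_{i_l}(t+d_l)\big)_l$ modulo $2\pi$ converges in law, as $t\to\infty$, to $(\Theta+Y_l)_l$ modulo $2\pi$. Here $\Theta$ is uniform on the circle, and*

$$
Y_l=\int_{\mathbb R}(b_l-b_1)\,dB
$$

*for a two-sided Brownian motion $B$ in $\mathbb R^N$ independent of $\Theta$.*

*Proof.* For $t+d_l\ge0$, the solution of (2) is

$$
x_{i_l}(t+d_l)=\big(e^{G(t+d_l)}x(0)\big)_{i_l}+\int_0^\infty b_l(t-u)\,dW(u).
$$

Take integers $m_l$, and set $M=\sum m_l$ and $A=\sum m_lb_l$. A Wiener integral is a centered normal variable whose variance is the squared $L^2$ norm of its kernel. Hence

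$$
\mathbb E\,e^{\mathrm i\sum m_lx_{i_l}(t+d_l)}=\chi(t)\,\exp\Big(-\frac12\int_{-\infty}^t|A(s)|^2\,ds\Big),\qquad
\chi(t)=\mathbb E\,e^{\mathrm i\sum m_l(e^{G(t+d_l)}x(0))_{i_l}}. \tag{7}
$$

If $M=0$, the sum in $\chi$ tends to $Mz^{\mathsf T}x(0)=0$, so $\chi\to1$ by bounded convergence. Also $A=\sum m_l(b_l-b_1)$. Therefore (7) tends to $\mathbb E\,e^{\mathrm i\sum m_lY_l}$.

If $M\ne0$, then (7) tends to zero. Under the first alternative of (A2), $A(s)\to Mz^{\mathsf T}\varsigma\ne0$ and the integral diverges. Under the second, $\chi$ contains the factor $\mathbb E\,e^{\mathrm iMU}=0$.

In both cases the limit is the Fourier coefficient of $(\Theta+Y_l)_l$. On a torus, convergence of all Fourier coefficients implies convergence in law. ∎

*Proof of Theorem 1(a,b).* Apply the Lemma to the unit–lag pairs $(i,0)$ and $(j,d)$. The limit is $(\Theta,\Theta+Y)$, where $Y$ is centered normal with variance (3) and independent of $\Theta$. This proves (a).

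For any circular density $w$, the joint density $w(v-u)/2\pi$ has uniform marginals. Its mutual information is therefore

$$
\int_{-\pi}^{\pi}w(u)\log\big(2\pi w(u)\big)\,du=\log2\pi-h(w), \tag{8}
$$

where $h$ is differential entropy. For $w=\nu_k$ we have $\log(2\pi w)=k\cos u-\log I_0(k)$ and $\int w\cos u\,du=I_1(k)/I_0(k)$. This gives (4). ∎

*Removing the wrapping.* The remaining proofs use an elementary estimate. Its one-dimensional Gaussian case appears, with the same winding number argument, in [6].

Let $V\in\mathbb R^n$ have a density and finite entropy. Write $V=\bar V+2\pi K$ with $\bar V\in[-\pi,\pi)^n$ and $K\in\mathbb Z^n$. If $q\ge1$ and $\mu=\mathbb E|V|^q\le\frac12$, then

$$
0\le h(V)-h(\bar V)\le Cn\sqrt\mu \tag{9}
$$

with an absolute constant $C$.

Indeed, the density of $V$ is the density of $\bar V$ times the conditional probability of $K$. Hence $h(V)-h(\bar V)=H(K\mid\bar V)$, a discrete conditional entropy lying between $0$ and $\sum_lH(K_l)$. Since $|K_l|\le|V|^q$, we have $\mathbb E|K_l|\le\mu$. Gibbs' inequality against the distribution $\frac{1-\mu}{1+\mu}\mu^{|m|}$ on $\mathbb Z$ gives

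$$
H(K_l)\le\log\frac{1+\mu}{1-\mu}+\mu\log\frac1\mu\le C\sqrt\mu .
$$

*Proof of Theorem 1(c).* By (8), and by (9) with $q=8$,

$$
\mathrm{dMI}_{ij}(d)=\log2\pi-\tfrac12\log(2\pi e\sigma^2)+O(\sigma^4)=\tfrac12\log\frac{2\pi}{e\sigma^2}+O(\sigma^4).
$$

The standard large-argument expansions [7, §10.40] give

$$
\log I_0(k)=k-\tfrac12\log(2\pi k)+\frac1{8k}+O(k^{-2}),\qquad
\frac{I_1(k)}{I_0(k)}=1-\frac1{2k}-\frac1{8k^2}+O(k^{-3}).
$$

Therefore

$$
F(k)=\tfrac12\log\frac{2\pi k}{e}-\frac1{4k}+O(k^{-2}). \tag{10}
$$

Setting $k=\sigma^{-2}$ and subtracting proves the claim. ∎

*Proof of Theorem 2.* Apply the Lemma to $(j,0)$, $(j,d)$ and $(i,0)$. The limit is $(\Theta,\Theta+\varepsilon Y,\Theta+\varepsilon Z)$, with $(Y,Z)$ centered normal and independent of $\Theta$. The variances of $Y$, $Z$ and $Y-Z$ are $\sigma_{jj}^2(d)$, $\sigma_{ij}^2(0)$ and $\sigma_{ij}^2(d)$, so the correlation of $Y$ and $Z$ is (5). Conditioning on $\Theta$ only shifts the other two phases. Hence

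$$
\mathrm{dTE}_{i\to j}(d)=I\big(\overline{\varepsilon Y};\overline{\varepsilon Z}\big). \tag{11}
$$

This is zero if either variance vanishes. If $\rho^2=1$, the pair lies on a null set of the torus while both marginals have densities, so (11) is infinite.

Otherwise, write (11) as $h(\overline{\varepsilon Y})+h(\overline{\varepsilon Z})-h(\overline{\varepsilon Y},\overline{\varepsilon Z})$. By (9), removing the bars costs $O(\varepsilon^{q/2})$ for every $q\ge1$. What remains is the Gaussian mutual information $-\frac12\log(1-\rho^2)$. ∎

*Proof of Theorem 3.* We use a standard consequence of Girsanov's theorem [8, Ch. 7]. Suppose that $y$ and $x$ start at the same point, have the same constant invertible noise matrix $\varsigma$, and have globally Lipschitz drifts $\beta$ and $\beta_0$. Then the relative entropy of their path laws on $[0,T]$ is

$$
D(y\,\|\,x)=\tfrac12\,\mathbb E\int_0^T\big|\varsigma^{-1}(\beta-\beta_0)(y(s))\big|^2ds. \tag{12}
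$$

Fix $t>0$ and $T=t+d$, and write $\phi(s)=\theta+(\Omega s+U)\mathbf 1+\varepsilon y(s)$. Then $y(0)=0$, the process $y$ is independent of $U$, its noise matrix is $\varsigma$, and its drift is

$$
\beta(y)=\varepsilon^{-1}\big(f(\theta+\varepsilon y)-f(\theta)\big)=Gy+R(y),\qquad |R(y)|\le C\varepsilon|y|^2 .
$$

This drift vanishes at $0$ and is Lipschitz uniformly in $\varepsilon$. Gronwall's inequality therefore bounds $\mathbb E|y(s)|^4$ uniformly in $\varepsilon$ and $s\le T$. Let $x$ solve (2) with $x(0)=0$ and the same $W$. Then

$$
y(s)-x(s)=\int_0^se^{G(s-u)}R(y(u))\,du
$$

is $O(\varepsilon)$ in $L^2$, and (12) gives $D(y\,\|\,x)=O(\varepsilon^2)$.

Put $Y=y_j(t+d)-y_j(t)$ and $Z=y_i(t)-y_j(t)$. Let $V$ be $Y-Z$ or, when $d>0$, one of $Y$, $Z$ and $(Y,Z)$. Let $V_0$ be the same expression in $x$. It is centered normal, with covariance given by the integrals (3) cut off at $s=t$.

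This covariance is nonsingular. The kernel $a_j(s+d)-a_j(s)$ is nonzero on $(-d,0)$, where $a_i-a_j$ vanishes, and $a_i-a_j$ is nonzero for $s>0$. Both facts hold because $e^{Gs}\varsigma$ is invertible.

Let $p_0$ be the density of $V_0$. Since $\log p_0$ is quadratic, $V\to V_0$ in $L^2$, and $D(V\|V_0)\le D(y\|x)$ by data processing, we obtain

$$
h(V)=-\mathbb E\log p_0(V)-D(V\|V_0)\longrightarrow h(V_0)\qquad(\varepsilon\to0).
$$

By (9) with $q=2$, it follows that $h(\overline{\varepsilon V})=h(V_0)+(\dim V)\log\varepsilon+o(1)$.

Each single phase is uniform and independent of $y$, because $U$ is. The identities (8) and (11) thus hold exactly for the nonlinear network. Writing $\sigma_t$ and $\rho_t$ for the quantities computed from the cut-off integrals, we find

$$
\mathrm{dMI}^{\varepsilon,t}_{ij}(d)=\tfrac12\log\frac{2\pi}{e\,\varepsilon^2\sigma_t^2}+o(1),\qquad
\mathrm{dTE}^{\varepsilon,t}_{i\to j}(d)=-\tfrac12\log(1-\rho_t^2)+o(1).
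$$

As $t\to\infty$, we have $\sigma_t\to\sigma_{ij}(d)>0$ and $\rho_t\to\rho$, with $\rho^2<1$ by the same kernel argument. Together with (10), this proves both limits. ∎
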